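\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Lo}{\underline{L}}
\newcommand{\Up}{\bar{U}}

\title{An Elementary Proof of Asymptotic FDR Control for\\ Conformalized Empirical Bayes Normal Mean Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
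We revisit the COIN algorithm of Seo and Lim, which tests $m$ normal means with unknown variances by comparing each observation with a draw from an estimated null distribution. Their main theorem bounds its false discovery rate by $\alpha+O(\{(\log n)^5/n\}^{1/4})$ as the training sample size $n$ grows. The proof uses seven lemmas and four results from the theory of chi-squared mixtures, including a convergence rate for the nonparametric maximum likelihood estimator. We give a short, self-contained proof from one integration by parts, the binomial series, and the known leave-one-out argument for knockoffs. It yields the sharper finite-sample bound $\alpha+Cm\{(\log n)^2/n\}^{1/4}$ for any degrees of freedom. We also show that the dependence on $m$, which is implicit in the original theorem, cannot be removed.
\end{abstract}

\section{Introduction}

\subsection{Normal Mean Inference with Estimated Calibration Variables}
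Suppose that each of $m$ units supplies a normal estimate $X_i$ of an effect $\mu_i$ and a chi-squared estimate $S_i^2$ of its variance $\sigma_i^2$. The task is to find the units with $\mu_i\neq0$ while keeping the false discovery rate (FDR) below a level $\alpha$. The COIN algorithm of \citet{seo2026} estimates the distribution $G$ of the variances from $n$ training units by the nonparametric maximum likelihood estimator (NPMLE). It then draws a synthetic null copy of each $X_i$ and uses these copies as negative controls.

Theorem~1 of \citet{seo2026} states that, if the variances are bounded away from zero and infinity and their estimates have $\nu\geq2$ degrees of freedom, then
\begin{equation}\label{eq:original}
\FDR\leq\alpha+O\left(\left(\frac{(\log n)^5}{n}\right)^{1/4}\right)\qquad\text{as } n\to\infty .
\end{equation}
This holds for any score that is learned from the training data and produces no ties.

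\subsection{The Existing Proof}
A proof of \eqref{eq:original} has three tasks. It must show that the NPMLE fits the density of $S^2$, deduce that it also fits the null distribution of $X$, and turn this accuracy into an FDR bound.

For the first task, \citet{seo2026} invoke the nearly parametric Hellinger rate in Theorem~9 of \citet{ignatiadis2025}. For the second, they write the conditional density of $X$ given $S^2$ through a ratio of mixtures with $\nu+1$ and $\nu$ degrees of freedom, truncate both variables, and apply Lemmas~12, S1 and~S6 of \citet{ignatiadis2025}. For the third, they bound the bias of the conditional null signs and construct a supermartingale with a random offset.

\subsection{Our Contributions}
\begin{enumerate}[label=(\Roman*)]
\item We prove \eqref{eq:original} without using any result of \citet{seo2026} or \citet{ignatiadis2025}. One observation handles each task.
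\begin{enumerate}[label=(\roman*)]
\item The log-likelihood ratio of two chi-squared mixtures is Lipschitz. Integration by parts therefore bounds the error of the NPMLE by that of the empirical distribution function, and no entropy calculation is needed.
\item A weighted squared $L_2$ distance between two such mixtures is a sum of squared moment differences. The degrees of freedom enter only through binomial coefficients, so $\nu$ and $\nu+1$ can be compared term by term.
\item COIN would be exactly valid if the null \emph{data} came from the fitted model. Comparing with that experiment involves only joint densities, so no conditional density or sign probability has to be estimated.
\end{enumerate}
\item The resulting bound holds in finite samples and for every $\nu>0$. It has $(\log n)^2$ in place of $(\log n)^5$, and it is linear in $m$.
\item Separately from the proof, we clarify the scope of \eqref{eq:original}. It cannot hold uniformly in $m$, but the factor $m$ can be dropped when a fixed fraction of many hypotheses is rejected.
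\end{enumerate}

\subsection{Related Works}
The closest works are \citet{seo2026}, to whom the algorithm and the theorem are due, and \citet{ignatiadis2025}, who developed the theory of the NPMLE for this model. The plan of passing from $\nu$ to $\nu+1$ degrees of freedom at a logarithmic cost comes from these papers. Our bound for the NPMLE is weaker than that of \citet{ignatiadis2025}. It suffices because the remaining steps lose only a logarithmic factor in $n$.

FDR control under exact exchangeability is due to \citet{barber2015}. For completeness we include the leave-one-out proof of \citet{barber2020}, who also view approximate knockoffs as exact knockoffs for an estimated distribution. Paying a total variation distance for a change of distribution is standard; see \citet[Proposition~8]{zhang2026} for a version for the knockoff threshold.

Our two analytic lemmas also adapt familiar ideas. \citet{polyanskiy2016} use the regularity of log mixture densities to bound information quantities by Wasserstein distances, and the bound we use for the empirical distribution function is classical \citep{bobkov2019}. Writing a chi-squared distance between mixtures as a double integral is the method of \citet{ingster2003}. Expansions in moment differences are well known for Gaussian location mixtures \citep{wu2020}, where \citet{jung2026} use them to compare distances. Our series is the analogue for gamma mixtures.

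\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:method} recalls the algorithm and states the results, and Section~\ref{sec:discussion} discusses their limits. Section~\ref{app:main} of the Supplementary Material contains the entire proof of the main theorem. Section~\ref{app:m}, which that proof does not use, treats the dependence on $m$.

\section{Problem Settings}\label{sec:setting}
The test dataset is $\mathcal{D}_1=\{(X_i,S_i^2):i\in[m]\}$, where $[m]=\{1,\dots,m\}$, and the training dataset is $\mathcal{D}_2=\{(X_{j,2},S_{j,2}^2):j\in[n]\}$. All $m+n$ units are independent draws from
\begin{equation}\label{eq:model}
\begin{gathered}
\sigma^2\sim G,\qquad \mu\mid\sigma^2\sim(1-\pi)\delta_0+\pi\, q(\cdot\,;\sigma^2),\\
(X,S^2)\mid\mu,\sigma^2\sim N(\mu,\sigma^2)\otimes\frac{\sigma^2}{\nu}\chi^2_\nu ,
\end{gathered}
\end{equation}
where $q(\cdot\,;\sigma^2)$ is an arbitrary density. Let $\mathcal{H}_0=\{i\in[m]:\mu_i=0\}$. For a rejection set $\mathcal{R}\subset[m]$, put
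\begin{equation*}
\FDP=\frac{|\mathcal{R}\cap\mathcal{H}_0|}{|\mathcal{R}|\vee1},\qquad \FDR=\E[\FDP].
\end{equation*}

\begin{assumption}[Assumption~1 in \citealp{seo2026}]\label{ass}
For some $0<\Lo\leq\Up<\infty$, the prior $G$ belongs to the class $\mathcal{G}$ of distributions on $[\Lo,\Up]$, and the NPMLE is computed over $\mathcal{G}$.
\end{assumption}

For $H\in\mathcal{G}$, let $p_H(x,s^2)$ be the joint density of $(X,S^2)$ when $\mu=0$ and $\sigma^2\sim H$. Let $f_H(s^2)$ be the marginal density of $S^2$, and let $h_H(x\mid s^2)=p_H(x,s^2)/f_H(s^2)$. These densities are positive for all $x\in\mathbb{R}$ and $s^2>0$. Since the event $\{\mu=0\}$ is independent of $\sigma^2$ in \eqref{eq:model}, a null pair has density $p_G$. We write $\kappa=\Up/\Lo$.

\section{Methodology}\label{sec:method}

\subsection{COIN Algorithm}
Given $\alpha\in(0,1)$, the algorithm of \citet{seo2026} proceeds as follows.

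\textit{Step 1: Draw Calibration Variables.} Let $\hat G$ maximize $\sum_{j=1}^n\log f_H(S_{j,2}^2)$ over $H\in\mathcal{G}$. Given the data, draw $\tilde X_i\sim h_{\hat G}(\cdot\mid S_i^2)$ independently for $i\in[m]$.

\textit{Step 2: Compute Scores.} Fit a score function $\hat u$ to $\mathcal{D}_2$ by any method. Set $u_i=\hat u(X_i,S_i^2)$ and $\tilde u_i=\hat u(\tilde X_i,S_i^2)$.

\textit{Step 3: Choose the Threshold.} Define the counts
\begin{equation*}
R(t)=\sum_{i=1}^m\I(u_i\leq\tilde u_i\wedge t),\qquad
\tilde R(t)=\sum_{i=1}^m\I(\tilde u_i\leq u_i\wedge t).
\end{equation*}
Let $\tau$ be the largest $t$ among the $2m$ scores that satisfies
\begin{equation}\label{eq:threshold}
1+\tilde R(t)\leq\alpha\,\{R(t)\vee1\},
\end{equation}
with $\tau=-\infty$ if there is none. The rejection set is $\mathcal{R}=\{i:u_i\leq\tilde u_i\wedge\tau\}$.

\subsection{Asymptotic FDR Control}\label{sec:fdr}
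The following theorem is proved in Section~\ref{app:main} of the Supplementary Material.

\begin{theorem}\label{thm}
Assume model \eqref{eq:model} with $\nu>0$ and Assumption~\ref{ass}, and let $u_i\neq\tilde u_i$ almost surely for each $i\in[m]$. There is a constant $C$, depending only on $\nu$ and $\kappa$, such that COIN satisfies
\begin{equation*}
\FDR\leq\alpha+C\,m\left(\frac{(\log n)^2}{n}\right)^{1/4}
\qquad\text{for all } m\geq1 \text{ and } n\geq2 .
\end{equation*}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{remark}[Comparison with the Original Statement]
\citet{seo2026} write \eqref{eq:original} with an equality sign. It is an upper bound that is meant and proved; for example, the FDR is zero when $m<1/\alpha$. Their limit is in $n$, and their implied constant depends on $m$. Indeed, with $m_0=|\mathcal{H}_0|$, their proof chooses $\epsilon$ so that $1-2\rho\leq(1-\rho)\rho^{m_0}$ whenever $\rho>1/2-\epsilon$. This forces $\epsilon\leq2^{-m_0}$, and the proof of their Lemma~A.7 pays a factor $1/\epsilon$. Theorem~\ref{thm} replaces this exponential factor by $m$.
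\end{remark}

\subsection{Dependence on the Number of Hypotheses}\label{sec:m}
The next result shows that no error term of order $o(1)$ as $n\to\infty$ is valid uniformly in $m$. Thus the dependence on $m$ belongs to the theorem itself and is not an artifact of either proof.

\begin{proposition}\label{prop:lower}
Let $\nu=2$, $G=\delta_1$, $\pi=0$, $\Up=1$ and $\hat u(x,s^2)=e^{-x}$. There is $\Lo\in(0,1)$ such that, for every $\alpha\in(0,1)$ and every sufficiently large $n$,
\begin{equation*}
\liminf_{m\to\infty}\FDR\geq 1/5 .
\end{equation*}
\end{proposition}

The factor $m$ can be dropped when rejections are plentiful. A condition of this kind also appears in the FDR analysis of \citet{ignatiadis2025}.

\begin{proposition}\label{prop:dense}
Under the conditions of Theorem~\ref{thm}, for every $\gamma\in(0,1]$,
\begin{equation*}
\FDR\leq\alpha+\Prob(0<|\mathcal{R}|<\gamma m)
+\frac1\gamma\left\{C\left(\frac{(\log n)^2}{n}\right)^{1/4}+\frac{3}{\sqrt m}\right\}.
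\end{equation*}
\end{proposition}

Both propositions are proved in Section~\ref{app:m} of the Supplementary Material.

\section{Discussion}\label{sec:discussion}
The asymptotic validity of COIN reduces to the statement that $p_{\hat G}$ is close to $p_G$ in $L_1$, and this statement has an elementary proof. The only properties of $\hat G$ used for Theorem~\ref{thm} are that it lies in $\mathcal{G}$ and that its training likelihood is at least that of $G$.

We have not treated the data-splitting variants of \citet{seo2026}, in which the test and training sizes are proportional. In that regime Theorem~\ref{thm} is uninformative, and Proposition~\ref{prop:lower}, which sends $m$ to infinity first, does not apply. For independent test and training data, Proposition~\ref{prop:dense} covers the case of many rejections. We do not know the fastest growth of $m$ for which FDR control holds for every score without such a condition.

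\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proofs for Section~\ref{sec:fdr}}\label{app:main}

\subsection{Auxiliary Lemmas for the Proof of Theorem~\ref{thm}}
Put $a=\nu/2$, $\lambda=\Up/\sigma^2\in[1,\kappa]$ and $T=\nu S^2/(2\Up)$. Given $\sigma^2$, the variable $T$ is gamma with shape $a$ and rate $\lambda$. For $b>0$, let $\Gamma_b$ be the gamma distribution with shape $b$ and rate $1$, and define
\begin{equation*}
\ell_{H,b}(t)=\int\lambda^b e^{-(\lambda-1)t}\,dH(\sigma^2),\qquad t\geq0 .
\end{equation*}
Let $f_*$ and $p_*$ denote $f_H$ and $p_H$ for the point mass $H=\delta_{\Up}$. Dividing the gamma and normal densities gives
\begin{equation}\label{eq:lr}
\frac{f_H}{f_*}(S^2)=\ell_{H,a}(T),\qquad
\frac{p_H}{p_*}(X,S^2)=\ell_{H,a+1/2}\Bigl(T+\frac{X^2}{2\Up}\Bigr).
\end{equation}
Under $p_*$, we have $T\sim\Gamma_a$ and $T+X^2/(2\Up)\sim\Gamma_{a+1/2}$. We write $d^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance between densities $f$ and $f'$.

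\begin{lemma}\label{lem:npmle}
Under model \eqref{eq:model} and Assumption~\ref{ass},
$\ \E\,d^2(f_G,f_{\hat G})\leq 2^{2+a/2}\,\kappa/\sqrt n$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $T$ under \eqref{eq:model}, and let $F_n$ be its empirical version from $\mathcal{D}_2$. Put $g=\log(\ell_{\hat G,a}/\ell_{G,a})$. Since $\hat G$ maximizes the likelihood, $\int g\,dF_n\geq0$. For every $H\in\mathcal{G}$, the derivative of $-\log\ell_{H,a}$ is a weighted average of $\lambda-1\in[0,\kappa]$, so $|g'|\leq\kappa$. Using $1-e^y\leq-y$ and integrating by parts, we obtain
\begin{equation*}
d^2(f_G,f_{\hat G})=2\int(1-e^{g/2})\,dF\leq-\int g\,dF\leq\int g\,d(F_n-F)
\leq\kappa\int_0^\infty|F_n(t)-F(t)|\,dt .
\end{equation*}
The variance of $F_n(t)$ is at most $\{1-F(t)\}/n$. Since $\lambda\geq1$, Markov's inequality gives $1-F(t)\leq e^{-t/2}\,\E e^{T/2}\leq2^ae^{-t/2}$. Hence $\E|F_n(t)-F(t)|\leq2^{a/2}e^{-t/4}/\sqrt n$, and integrating over $t$ proves the lemma.
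\end{proof}

\begin{lemma}\label{lem:transfer}
For all $G,H\in\mathcal{G}$ and $K>0$,
\begin{equation*}
\|p_G-p_H\|_1^2\leq4\kappa^a\Bigl(1+\frac Ka\Bigr)d^2(f_G,f_H)+\kappa^{a+1}e^{-K/\kappa}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $D_b=\int(\ell_{G,b}-\ell_{H,b})^2\,d\Gamma_b$. By \eqref{eq:lr},
\begin{equation}\label{eq:sandwich}
\|p_G-p_H\|_1^2\leq D_{a+1/2},\qquad D_a\leq4\kappa^a\,d^2(f_G,f_H).
\end{equation}
The first inequality is Cauchy--Schwarz. The second holds because $(\sqrt{\ell_{G,a}}+\sqrt{\ell_{H,a}})^2\leq4\kappa^a$.

To compare $D_{a+1/2}$ with $D_a$, put $z=1-1/\lambda\in[0,r]$, where $r=1-1/\kappa$. For two values $\lambda,\lambda'$ with corresponding $z,z'$, the gamma integral and the binomial series give
\begin{equation*}
\int(\lambda\lambda')^be^{-(\lambda+\lambda'-2)t}\,d\Gamma_b(t)
=\Bigl(\frac{\lambda\lambda'}{\lambda+\lambda'-1}\Bigr)^b
=(1-zz')^{-b}=\sum_{k\geq0}c_k(b)\,(zz')^k,
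\end{equation*}
where $c_k(b)=b(b+1)\cdots(b+k-1)/k!$. The series converges uniformly because $r<1$. Integrating both variables against $G-H$ yields
\begin{equation*}
D_b=\sum_{k\geq0}c_k(b)\,\Delta_k^2,\qquad \Delta_k=\int z^k\,d(G-H),
\end{equation*}
in which $\Delta_k$ does not depend on $b$. Now $c_k(a+1/2)\leq c_k(a+1)=(1+k/a)\,c_k(a)$. Moreover, for $k>K$ we have $\Delta_k^2\leq r^{2k}\leq e^{-K/\kappa}r^k$. Splitting the sum at $K$, we find
\begin{equation*}
D_{a+1/2}\leq\Bigl(1+\frac Ka\Bigr)D_a+e^{-K/\kappa}\sum_{k\geq0}c_k(a+1)\,r^k
=\Bigl(1+\frac Ka\Bigr)D_a+\kappa^{a+1}e^{-K/\kappa}.
\end{equation*}
Together with \eqref{eq:sandwich}, this is the claim.
\end{proof}

The last lemma is the knockoff guarantee of \citet{barber2015}, with the proof of \citet{barber2020}.

\begin{lemma}\label{lem:knockoff}
Fix $\mathcal{H}_0\subset[m]$. Let $(u_i,\tilde u_i)$, $i\in[m]$, be independent pairs with $u_i\neq\tilde u_i$ almost surely, and let $(u_i,\tilde u_i)\overset{d}{=}(\tilde u_i,u_i)$ for $i\in\mathcal{H}_0$. Then Step~3 of the algorithm has $\FDR\leq\alpha$.
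\end{lemma}

\begin{proof}
Let $\tau_i$ be the threshold computed after the $i$th pair is put in increasing order, and let $N_i=1+\sum_{j\neq i}\I(\tilde u_j\leq u_j\wedge\tau_i)$. Swapping $u_i$ and $\tilde u_i$ changes neither $\tau_i$ nor $N_i$. If $i$ is rejected, then $\tau_i=\tau$, and $N_i\leq\alpha|\mathcal{R}|$ by \eqref{eq:threshold}. With $J=\{i:\tilde u_i\leq u_i\wedge\tau_i\}$, it follows that
\begin{equation*}
\FDR\leq\alpha\sum_{i\in\mathcal{H}_0}\E\,\frac{\I(u_i\leq\tilde u_i\wedge\tau_i)}{N_i}
=\alpha\sum_{i\in\mathcal{H}_0}\E\,\frac{\I(\tilde u_i\leq u_i\wedge\tau_i)}{N_i}
\leq\alpha\,\E\sum_{i\in J}\frac1{N_i}.
\end{equation*}
Take $i,j\in J$ with $\tau_i\leq\tau_j$. Both $\tilde u_i$ and $\tilde u_j$ are at most $\tau_j$, so reordering either pair raises $R(\tau_j)$ by one and lowers $\tilde R(\tau_j)$ by one. Thus $\tau_j$ also satisfies \eqref{eq:threshold} when the $i$th pair is reordered, which forces $\tau_i=\tau_j$. Therefore $N_i\geq|J|$ for every $i\in J$, and the last sum is at most one.
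\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}[Proof of Theorem~\ref{thm}]
Apply Lemma~\ref{lem:transfer} with $H=\hat G$ and $K=(\kappa/2)\log n$, so that $e^{-K/\kappa}=n^{-1/2}$. By Lemma~\ref{lem:npmle}, there is $C=C(\nu,\kappa)$ such that, for all $n\geq2$,
\begin{equation}\label{eq:l1}
\E\|p_G-p_{\hat G}\|_1\leq\bigl(\E\|p_G-p_{\hat G}\|_1^2\bigr)^{1/2}\leq C\Bigl(\frac{\log n}{\sqrt n}\Bigr)^{1/2}.
\end{equation}

Now condition on $\mathcal{D}_2$ and $\mathcal{H}_0$. Then $\hat G$ and $\hat u$ are fixed, the test pairs are independent, and the null pairs have density $p_G$. Consider a second experiment in which the null pairs are drawn from $p_{\hat G}$ instead, while the non-null pairs and the algorithm are unchanged. There, each null triple $(X_i,\tilde X_i,S_i^2)$ has density
\begin{equation}\label{eq:symmetric}
h_{\hat G}(x\mid s^2)\,h_{\hat G}(\tilde x\mid s^2)\,f_{\hat G}(s^2),
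\end{equation}
which is symmetric in $x$ and $\tilde x$. Ties still have probability zero, because $p_G$ and $p_{\hat G}$ have the same null sets. By Lemma~\ref{lem:knockoff}, the FDR in the second experiment is at most $\alpha$.

The two experiments differ only in the laws of at most $m$ independent pairs, so their total variation distance is at most $(m/2)\|p_G-p_{\hat G}\|_1$. Since $0\leq\FDP\leq1$,
\begin{equation*}
\E[\FDP\mid\mathcal{D}_2,\mathcal{H}_0]\leq\alpha+\frac m2\,\|p_G-p_{\hat G}\|_1 .
\end{equation*}
The theorem follows by taking expectations and using \eqref{eq:l1}.
\end{proof}

\section{Proofs for Section~\ref{sec:m}}\label{app:m}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $\Lo=1/(1+\eta)$, with $\eta\in(0,1/4]$ chosen below. The variables $Y_j=S_{j,2}^2$ are independent standard exponentials; let $\bar Y$ be their mean. We first show that, with probability at least $1/5$ for large $n$, the NPMLE is a point mass below $1$. We use the gradient criterion of \citet{lindsay1983}.

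Define
\begin{equation*}
M_k(w)=\frac1n\sum_{j=1}^nY_j^ke^{-wY_j},\qquad \Psi(w)=(1+w\bar Y)M_0(w).
\end{equation*}
Since $f_{\delta_v}(y)=v^{-1}e^{-y/v}$ and $\log x\leq x-1$, every $H\in\mathcal{G}$ satisfies
\begin{equation}\label{eq:gradient}
\frac1n\sum_{j=1}^n\log\frac{f_H(Y_j)}{f_{\delta_{\bar Y}}(Y_j)}
\leq\int\Bigl\{\Psi\Bigl(\frac1v-\frac1{\bar Y}\Bigr)-1\Bigr\}\,dH(v).
\end{equation}
Differentiation gives $\Psi(0)=1$, $\Psi'(0)=0$,
\begin{equation*}
\Psi''(0)=M_2(0)-2\bar Y^2,\qquad \Psi'''(w)=3\bar YM_2(w)-(1+w\bar Y)M_3(w).
\end{equation*}
Consider the event
\begin{equation*}
A_n=\Bigl\{\Lo\leq\bar Y<1,\quad \sqrt n\,\Psi''(0)<-\sqrt\eta,\quad
\sqrt n\int_{-\eta}^{\eta}|\Psi'''(w)|\,dw\leq\sqrt\eta\Bigr\}.
\end{equation*}
On $A_n$, we have $\Psi''<0$ on $[-\eta,\eta]$, so $\Psi(w)<1$ for $0<|w|\leq\eta$. Also $|1/v-1/\bar Y|\leq\eta$ for all $v\in[\Lo,1]$. By \eqref{eq:gradient}, the unique NPMLE on $A_n$ is $\hat G=\delta_{\bar Y}$.

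We next bound $\Prob(A_n)$. The linearization of $\Psi''(0)$ is the average of $Y_j^2-4Y_j+2$. This variable has mean $0$ and variance $4$, and it is uncorrelated with $Y_j$. Hence $\sqrt n\,(\bar Y-1,\Psi''(0))$ converges in distribution to $(Z_1,2Z_2)$, where $Z_1$ and $Z_2$ are independent standard normals. Uniformly over $|w|\leq1/4$, the averages $\bar Y$, $M_2(w)$ and $M_3(w)$ have bounded means and variances $O(1/n)$. The formula for $\Psi'''(w)$ vanishes when they are replaced by their means $1$, $2/(1+w)^3$ and $6/(1+w)^4$. By Cauchy--Schwarz, $\E|\Psi'''(w)|\leq B/\sqrt n$ for $|w|\leq1/4$, with an absolute constant $B$. Markov's inequality now gives
\begin{equation*}
\liminf_{n\to\infty}\Prob(A_n)\geq\tfrac12\,\Prob(2Z_2<-\sqrt\eta)-2B\sqrt\eta .
\end{equation*}
The right side tends to $1/4$ as $\eta\to0$. Fix $\eta$ so that it exceeds $1/5$.

Finally, fix $n$ with $\Prob(A_n)\geq1/5$ and condition on training data in $A_n$. Then $X_i\sim N(0,1)$ and $\tilde X_i\sim N(0,\bar Y)$, with $\bar Y<1$. For $x_m=\{(1+\bar Y)\log m\}^{1/2}$ and $m\to\infty$,
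\begin{equation*}
m\,\Prob(X_i>x_m)=m^{(1-\bar Y)/2+o(1)}\to\infty,\qquad
m\,\Prob(\tilde X_i>x_m)=m^{-(1-\bar Y)/(2\bar Y)+o(1)}\to0 .
\end{equation*}
With probability tending to one, at least $1/\alpha$ of the $X_i$ exceed $x_m$ and none of the $\tilde X_i$ does. The largest score below $e^{-x_m}$ then satisfies \eqref{eq:threshold}, so $\mathcal{R}$ is nonempty. Every hypothesis is null, so $\FDP=1$. Fatou's lemma gives $\liminf_{m\to\infty}\FDR\geq\Prob(A_n)\geq1/5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense}}
\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $V(t)$ and $\tilde V(t)$ be the sums $R(t)$ and $\tilde R(t)$ restricted to $\mathcal{H}_0$. If $|\mathcal{R}|\geq\gamma m$, then $\tilde V(\tau)\leq\alpha|\mathcal{R}|$ by \eqref{eq:threshold}. Therefore, in all cases,
\begin{equation}\label{eq:dense}
\FDP\leq\alpha+\I(0<|\mathcal{R}|<\gamma m)+\frac1{\gamma m}\sup_t|V(t)-\tilde V(t)| .
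\end{equation}
Condition on $\mathcal{D}_2$ and $\mathcal{H}_0$. Each summand of $V(t)-\tilde V(t)$ lies in $[-1,1]$ and has mean zero under \eqref{eq:symmetric}. Hence $|\E V(t)-\E\tilde V(t)|\leq m\|p_G-p_{\hat G}\|_1$ for every $t$.

The empirical distribution function $F_N$ of $N$ independent draws from any $F$ satisfies $\Prob(\sup_t|F_N(t)-F(t)|>x)\leq2e^{-2Nx^2}$ for all $x>0$ \citep{massart1990}, so $\E\sup_t|F_N(t)-F(t)|\leq3/(2\sqrt N)$. Now $V(t)$ counts how many of $|\mathcal{H}_0|\leq m$ i.i.d.\ variables are at most $t$, the $i$th variable being $u_i$ if $u_i\leq\tilde u_i$ and $+\infty$ otherwise. Thus $\E\sup_t|V(t)-\E V(t)|\leq3\sqrt m/2$, and the same bound holds for $\tilde V$. We conclude that
\begin{equation*}
\E\Bigl[\sup_t|V(t)-\tilde V(t)|\Bigm|\mathcal{D}_2,\mathcal{H}_0\Bigr]\leq m\|p_G-p_{\hat G}\|_1+3\sqrt m .
\end{equation*}
The result follows by taking expectations in \eqref{eq:dense} and using \eqref{eq:l1}.
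\end{proof}

\end{document}
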